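\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bDel}{\boldsymbol{\Delta}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fE}{\mathfrak{E}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\diam}{\operatorname{diam}}

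\title{Multimodal Bandits: Solving the Graves-Lai Problem\\ without Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
R\'eveillard and Combes gave a polynomial-time scheme for the Graves-Lai optimization problem of a bandit whose mean rewards have at most $m$ modes on a tree. We give a short proof of their theorem, with the same error bound and their best running time, after correcting a penalty parameter that is too small as printed. The proof rests on one fact: some most confusing parameter differs from the true one in at most three arms.
\end{abstract}

\section{Introduction}

A learner faces $K\ge2$ arms, indexed by $[K]=\{1,\dots,K\}$. Each pull of arm $k$ returns an independent reward with law $\nu_k(\mu_k)$ and unknown mean $\mu_k$. The regret after $T$ pulls is $T\max_k\mu_k$ minus the expected total reward.

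The arms are the vertices of a known tree $G=([K],E)$, and we write $k\sim\ell$ when $k$ and $\ell$ are adjacent. A \emph{mode} of a vector $\blam\in\RR^K$ is an arm $k$ such that $\lambda_k>\lambda_\ell$ for every $\ell\sim k$. In a multimodal bandit, the learner is told that $\bmu=(\mu_k)_{k\in[K]}$ has at most $m$ modes. The best achievable asymptotic regret is then governed by a linear program with infinitely many constraints, the Graves-Lai problem. This note is about solving it.

\section{Related work and contribution}

Graves and Lai \cite{GL} extended the regret lower bound of Lai and Robbins \cite{LR} to structured problems. Generic algorithms attain this bound, given a routine that solves the Graves-Lai problem \cite{CMP} or that finds a most confusing parameter \cite{DSK}. For unimodal bandits the solution is explicit, and involves only the neighbors of the best arm \cite{CP}. Saber and Maillard \cite{SM} studied multimodal bandits through strategies that explore the modes and their neighbors.

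The closest work is that of R\'eveillard and Combes \cite{RC}. Their main result, Theorem~2, solves the multimodal Graves-Lai problem up to an error of order $1/n+1/\sqrt t$ in time $O(K^2mnt)$, using $n$ grid points and $t$ iterations. We know of no other proof. They reduce the confusing parameters to a compact set, locate the modes of a minimizer, and split the minimization into $O(Km)$ subproblems. Each subproblem is discretized by rounding along the tree and solved by dynamic programming, and the result drives a penalized subgradient descent. A second dynamic program, with twelve states per arm and grid point, lowers the time to $O(Knt)$ \cite[Appendix~E]{RC}.

\textbf{Our contribution.} We replace everything that precedes the descent by an explicit formula. It comes from Proposition~\ref{prop:three}, which shows by a direct comparison that only parameters changing at most three arms matter. This gives the theorem of \cite{RC} with the same constants in the error bound, in time $O(Knt)$ and space $O(K)$. The argument also works on graphs with cycles. The whole proof is in Appendix~\ref{app:main}, and it uses no outside result.

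The statement in \cite{RC} needs two corrections, which Section~\ref{sec:original} justifies. With the printed penalty $\gamma$ the output can be infeasible, so we use $K\gamma$ in the update. A sign in the condition on $n$ and $t$ must also be changed.

Several ingredients are borrowed. The penalized descent, its step size and the final rescaling come from \cite{RC}, and Proposition~\ref{prop:descent} is the textbook analysis \cite[Chapter~14]{SSBD}. Our parameters of type (i) are those of \cite[Proposition~3]{RC}. That raising one arm while tying a mode to a neighbor \emph{can} be optimal is observed in \cite[Section~4.1]{RC}, and our count of modes also appears in the proof of their Proposition~11. Moving two arms to a common level is familiar from best-arm identification \cite{GK}. What we add is that the common level never needs to fall below the highest neighbor of the mode. The tie then creates no new mode, so no further arm has to move.

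\section{The Graves-Lai problem for multimodal bandits}

\paragraph{Notation.} Let $\cM(\blam)$ be the set of modes of $\blam$, and let $\cF_{\le m}=\{\blam\in\RR^K:|\cM(\blam)|\le m\}$. We fix $\bmu\in\cF_{\le m}$ with a unique best arm $k^\star$. We write $\cM=\cM(\bmu)$, and $\cN$ for the set of arms that belong to $\cM$ or have a neighbor in $\cM$. The largest and smallest entries of $\bmu$ are $\mu^\star$ and $\mu_\star$, and $r=\mu^\star-\mu_\star$. The gaps are $\Delta_k=\mu^\star-\mu_k$, and $\Delta_{\min}=\min_{k\ne k^\star}\Delta_k$.

\paragraph{Assumptions on reward distributions.} Write $d_k(\mu_k,z)=D(\nu_k(\mu_k)\,\|\,\nu_k(z))$ for the relative entropy, and $d(\bmu,\blam)=(d_k(\mu_k,\lambda_k))_{k\in[K]}$. The assumptions are those of \cite{RC}, stated one arm at a time. As there, they hold for every vector $\bmu\in\RR^K$.

\begin{assumption}\label{as:mono}
Each function $d_k(\mu_k,\cdot)$ decreases strictly up to $\mu_k$, where it vanishes, and increases strictly afterwards.
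\end{assumption}

\begin{assumption}\label{as:lip}
There is a constant $\fA=\fA(\bmu)$ such that each function $d_k(\mu_k,\cdot)$ is $\fA$-Lipschitz on $[\mu_\star,\mu^\star]$.
\end{assumption}

Applying Assumption~\ref{as:lip} after adding $1$ to the entry $k^\star$ of $\bmu$ shows that $d_k(\mu_k,\cdot)$ is continuous on $[\mu_\star,\mu^\star+1]$ for $k\ne k^\star$. In running times, an arithmetic operation or an evaluation of $d_k$ has unit cost.

\paragraph{Regret lower bound.} The set of \emph{confusing parameters} is
\[
\cB=\Big\{\blam\in\cF_{\le m}:\ \lambda_{k^\star}=\mu^\star<\max_{k}\lambda_k\Big\}.
\]
One may require its elements to have a unique best arm, which we call convention (U), or allow ties, which we call convention (T). The notation of \cite{RC} suggests (U), while the proof of their Lemma~1 uses (T). All our results hold under both. The Graves-Lai problem is
\begin{equation}\label{eq:PGL}\tag{$P_{GL}$}
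\text{minimize }\ \bet^\top\bDel\ \text{ over }\bet\ge0\ \text{ such that }\ g(\bet):=\inf_{\blam\in\cB}\bet^\top d(\bmu,\blam)\ge1 .
\end{equation}
We denote its value by $C=C(m,\bmu)$. Its interest is that an algorithm with subpolynomial regret on all of $\cF_{\le m}$ has regret at least $(C-o(1))\ln T$ on $\bmu$ \cite{GL,CMP}.

\section{A simple algorithm to solve the Graves-Lai problem}\label{sec:main}

We first identify the constraints of \eqref{eq:PGL} that matter, then evaluate them, and finally run the descent. The proofs are in Appendix~\ref{app:main}.

\subsection{Reducing the constraint to three arms}

Making an arm optimal can exceed the budget of $m$ modes only if that budget is already spent and the arm lies outside $\cN$. We therefore split the suboptimal arms into
\[
\cR=\begin{cases}[K]\setminus\cN&\text{if }|\cM|=m,\\ \emptyset&\text{if }|\cM|<m,\end{cases}
\qquad\text{and}\qquad \cS=[K]\setminus(\cR\cup\{k^\star\}).
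\]
To make room for a new mode, we tie an old mode $j$ to a neighbor $\ell$. The pairs and the levels that we allow are
\[
\cP=\{(j,\ell):\ j\in\cM\setminus\{k^\star\},\ \ell\sim j\},\qquad I_j=[a_j,\mu_j]\quad\text{with}\quad a_j=\max_{i\sim j}\mu_i .
\]

\begin{definition}
A parameter $\blam$ is \emph{elementary} if it is obtained from $\bmu$ by one of the following changes:
\begin{enumerate}[label=(\roman*),nosep]
\item set $\lambda_k=\mu^\star$, where $k\in\cS$;
\item set $\lambda_k=\mu^\star$ and $\lambda_j=\lambda_\ell=z$, where $k\in\cR$, $(j,\ell)\in\cP$ and $z\in I_j$;
\item under (T) only, set $\lambda_k=\lambda_\ell=\mu^\star$, where $k,\ell\in\cR$ and $k\sim\ell$.
\end{enumerate}
We write $\cE$ for the set of elementary parameters.
\end{definition}

In (ii) the arms $k,j,\ell,k^\star$ are distinct, because $k\notin\cN$ and $\mu_\ell<\mu_j<\mu^\star$.

\begin{proposition}\label{prop:three}
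For every $\bet\ge0$, we have $g(\bet)=\min_{\blam\in\cE}\bet^\top d(\bmu,\blam)$.
\end{proposition}

\subsection{Computing the constraint via enumeration}

In (ii), the choice of $k$ is independent of the choice of $(j,\ell,z)$. With $c_k=\eta_kd_k(\mu_k,\mu^\star)$, Proposition~\ref{prop:three} therefore reads
\begin{equation}\label{eq:formula}
g(\bet)=\min\Big\{\min_{k\in\cS}c_k,\ \ \min_{k\in\cR}c_k+\min_{\substack{(j,\ell)\in\cP\\ z\in I_j}}\big[\eta_jd_j(\mu_j,z)+\eta_\ell d_\ell(\mu_\ell,z)\big],\ \ \min_{\substack{k,\ell\in\cR\\ k\sim\ell}}(c_k+c_\ell)\Big\}.
\end{equation}
Here an empty minimum is $+\infty$, and the last term is omitted under (U).

\paragraph{Discretizing the level.} The only continuous variable left is the scalar $z$. Cut each $I_j$ into $n$ intervals of equal length, and let $\cE_n\subset\cE$ be the set obtained by restricting $z$ to their midpoints. For a finite set $\Lambda$, write $g_\Lambda(\bet)=\min_{\blam\in\Lambda}\bet^\top d(\bmu,\blam)$.

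\begin{proposition}\label{prop:grid}
For every $\bet\ge0$, a parameter attaining $g_{\cE_n}(\bet)$ can be found in time $O(Kn)$ and space $O(K)$. Moreover,
\[
g(\bet)\le g_{\cE_n}(\bet)\le g(\bet)+\frac{\fA r}{2n\Delta_{\min}}\,\bet^\top\bDel .
\]
\end{proposition}

\paragraph{Illustration.} The running example of \cite{RC} is a path with $m=2$, $\bmu=(1,2,4,2,3)$, $\bet=(0.01,0.25,1,0.25,1)$ and $d_k(x,z)=(x-z)^2/2$. Here $\cS=\{2,4,5\}$, $\cR=\{1\}$ and $\cP=\{(5,4)\}$. The best level is $z=2.8$, and \eqref{eq:formula} gives $g(\bet)=\min\{0.5,\ 0.045+0.1\}=0.145$. This is the value that their dynamic program approaches as $n\to\infty$.

\subsection{Solving \eqref{eq:PGL} via penalized subgradient descent}

We keep the constants of \cite{RC}:
\begin{gather*}
\fB=\frac1{\Delta_{\min}}\sum_{k\ne k^\star}\frac{\Delta_k}{d_k(\mu_k,\mu^\star)},\qquad
\gamma=2\max_{k\ne k^\star}\frac{\Delta_k}{d_k(\mu_k,\mu^\star)},\qquad
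\fC=\diam(G)\,Kr\fA\fB,\\
\fE=\|\bDel\|_2+\gamma K^{3/2}\fA r,\qquad \fF=\sqrt K\,\fB\fE,\qquad
\delta=\frac{\sqrt K\,\fB}{\fE\sqrt t}.
\end{gather*}
Given a penalty $\Gamma$ and a nonempty finite set $\Lambda\subset[\mu_\star,\mu^\star]^K$, we minimize
\[
h(\bet)=\bet^\top\bDel+\Gamma\max\{1-g_\Lambda(\bet),0\}
\]
over $\bet\ge0$. Start from $\bet(1)=0$. For $s=1,\dots,t$, find $\blam(s)\in\Lambda$ attaining $g_\Lambda(\bet(s))$ and set
\begin{equation}\label{eq:descent}
\bv(s)=\bDel-\Gamma\,d(\bmu,\blam(s))\,\mathbf 1\{g_\Lambda(\bet(s))<1\},\qquad
\bet(s+1)=\Pi[\bet(s)-\delta\bv(s)],
\end{equation}
where $\Pi$ replaces negative entries by $0$. Let $\bar\bet=\frac1t\sum_{s=1}^t\bet(s)$.

\begin{proposition}\label{prop:descent}
If $0\le\Gamma\le K\gamma$, then $h(\bar\bet)\le h(\bet)+\fF/\sqrt t$ for every $\bet\ge0$ with $\|\bet\|_2\le\fB$.
\end{proposition}

\paragraph{Putting it all together.} The three propositions give Theorem~2 of \cite{RC} in its corrected form, with the running time of their Appendix~E.

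\begin{theorem}\label{thm:main}
Let $n$ and $t$ be positive integers such that
\[
\alpha:=1-\frac{\fC}{n}-\frac{2\fF}{\gamma\sqrt t}>0 .
\]
Run \eqref{eq:descent} with $\Lambda=\cE_n$ and $\Gamma=K\gamma$, and output $\tilde\bet=\bar\bet/\alpha$. This takes time $O(Knt)$ and space $O(K)$. The output is feasible for \eqref{eq:PGL}, and
\[
\tilde\bet^\top\bDel\le\Big(1-\frac{\fC}{n}-\frac{2\fF}{\gamma\sqrt t}\Big)^{-1}\Big(C(m,\bmu)+\frac{\fF}{\sqrt t}\Big).
\]
\end{theorem}

\section{The original scheme and extensions}\label{sec:original}

This section compares Theorem~\ref{thm:main} with the statement printed in \cite{RC}, and is not needed for its proof. The two propositions below are proved in Appendix~\ref{app:original}.

\paragraph{The two corrections.} The printed condition is $\fC/n-2\fF/(\gamma\sqrt t)<1$. It allows $\alpha<0$, in which case $\tilde\bet\le0$ is infeasible, so we have changed the minus sign to a plus. The printed penalty is $\Gamma=\gamma$. Then $h(0)=\gamma$, which can be smaller than $C$, and the descent has no reason to approach the feasible set.

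\begin{proposition}\label{prop:counter}
Suppose that $C>\gamma$. If \eqref{eq:descent} is run with $\Gamma=\gamma$ and any $\Lambda$, then $\bar\bet/\alpha$ is infeasible for all large enough $n$ and $t$. This happens on the path with four arms, for $m=2$, $\bmu=(1,0,0,0)$ and Gaussian rewards of variance one.
\end{proposition}

\paragraph{The original grid.} The iteration in \cite[Proposition~9]{RC} chooses $\blam(s)$ in $\overline{\cB}\cap D^K$, where $\overline{\cB}$ is the closure of $\cB$ and $D=\{\mu_\star+ir/n:i\in[n]\}$. This set is harder to search than $\cE_n$, but our proof covers it too.

\begin{proposition}\label{prop:oldgrid}
The feasibility and the error bound in Theorem~\ref{thm:main} also hold with $\Lambda=\overline{\cB}\cap D^K$.
\end{proposition}

\paragraph{General graphs.} The proof of Theorem~\ref{thm:main} uses that $G$ is a tree only to count operations, and it uses the diameter only through $\diam(G)\ge1$. The theorem therefore holds on every connected graph, with time $O(|E|nt)$, space $O(|E|)$ and the factor $\diam(G)$ removed from $\fC$.

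\paragraph{Exponential families.} Suppose that all arms belong to the same one-parameter exponential family, with variance function $V$. Then $\partial_zd_k(x,z)=(z-x)/V(z)$. As in \cite{GK}, the bracket in \eqref{eq:formula} decreases up to a weighted mean and increases afterwards. When $\eta_j+\eta_\ell>0$, its minimum on $I_j$ is thus at
\[
z=\max\Big\{a_j,\ \frac{\eta_j\mu_j+\eta_\ell\mu_\ell}{\eta_j+\eta_\ell}\Big\},
\]
and otherwise it vanishes. So $g(\bet)$ can be computed exactly in time $O(K)$, with no grid.

\section{Conclusion}

The confusing parameters of a multimodal bandit form a complicated set, but the constraint that they define is given by \eqref{eq:formula}. Solving the Graves-Lai problem then takes one scan of the edges per subgradient step. The reduction uses that modes are strict local maxima, as they are in \cite{RC}. A model in which flat peaks also count as modes would need a different argument.

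\appendix

\section{Proofs of Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:three}}\label{app:three}

\paragraph{Every elementary parameter is a limit of confusing ones.} Given $\blam\in\cE$ and $\varepsilon>0$, define $\blam^\varepsilon$ by making the same change to $\bmu$ with $\mu^\star+\varepsilon$ in place of $\mu^\star$. We check that $\blam^\varepsilon$ has at most $m$ modes, using that raising an entry cannot turn any \emph{other} arm into a mode.
\begin{enumerate}[label=(\roman*)]
\item Here $\cM(\blam^\varepsilon)\subset\cM\cup\{k\}$. Since $k\in\cS$, either $|\cM|<m$, or $k\in\cM$, or $k$ has a neighbor in $\cM$, which is no longer a mode.
\item First lower $j$ to $z$. This creates no mode, because $z\ge a_j$ means that no neighbor of $j$ exceeds it. Then raise $\ell$ and $k$. The tied neighbors $j$ and $\ell$ are not modes, so $\cM(\blam^\varepsilon)\subset(\cM\setminus\{j\})\cup\{k\}$.
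\item The tied neighbors $k$ and $\ell$ are not modes, so $\cM(\blam^\varepsilon)\subset\cM$.
\end{enumerate}
The entry $k^\star$ is unchanged, and in cases (i) and (ii) the best arm is unique. Hence $\blam^\varepsilon\in\cB$. Letting $\varepsilon\to0$ gives $g(\bet)\le\bet^\top d(\bmu,\blam)$.

\paragraph{Every confusing parameter costs at least as much as an elementary one.} Given $\blam\in\cB$, we find $\blam'\in\cE$ such that $\lambda'_i$ lies between $\mu_i$ and $\lambda_i$ for every arm $i$. Assumption~\ref{as:mono} then gives $\bet^\top d(\bmu,\blam')\le\bet^\top d(\bmu,\blam)$.

If $\lambda_k\ge\mu^\star$ for some $k\in\cS$, take type (i) with this $k$. Otherwise every maximizer of $\blam$ lies in $\cR$, so $|\cM|=m$. Also $k^\star$ is a mode of $\blam$, since its neighbors lie in $\cS$. Let $k$ be a maximizer of $\blam$. If a neighbor $\ell$ of $k$ is also a maximizer, we are under (T), and we take type (iii).

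In the remaining case, $k$ is a mode of $\blam$ outside $\cM$. As $\blam$ has at most $m=|\cM|$ modes, some $j\in\cM$ is not a mode of $\blam$, and $j\ne k^\star$. We take type (ii) with these $k$ and $j$, and choose $\ell$ and $z$ as follows.
\begin{itemize}
\item If $\lambda_j\le a_j$, take $z=a_j$ and $\ell\sim j$ with $\mu_\ell=a_j$. Then $\lambda_j\le z\le\mu_j$, and the entry $\ell$ keeps its value $\mu_\ell$.
\item If $\lambda_j>a_j$, take $z=\min(\lambda_j,\mu_j)\in I_j$ and $\ell\sim j$ with $\lambda_\ell\ge\lambda_j$, which exists because $j$ is not a mode of $\blam$. Then $z\in\{\lambda_j,\mu_j\}$ and $\mu_\ell\le z\le\lambda_\ell$.
\end{itemize}
The infima over $\cB$ and $\cE$ are therefore equal. The second is attained, by compactness of $\cE$ and Assumption~\ref{as:lip}. \qed

\subsection{Proof of Proposition~\ref{prop:grid}}

Scan each minimum in \eqref{eq:formula}, with $z$ restricted to midpoints, and store only the best candidate so far. There are $O(K+n|E|)=O(Kn)$ candidates.

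The first inequality holds because $\cE_n\subset\cE$. For the second, take a minimizer in $\cE$. If it has type (i) or (iii), it lies in $\cE_n$. If it has type (ii), move $z$ to the nearest midpoint, at distance at most $r/(2n)$. The cost grows by at most $(\eta_j+\eta_\ell)\fA r/(2n)$, and $\eta_j+\eta_\ell\le\bet^\top\bDel/\Delta_{\min}$ since $j,\ell\ne k^\star$. \qed

\subsection{Proof of Proposition~\ref{prop:descent}}

The function $h$ is a maximum of affine functions, and $\bv(s)$ is the gradient of one that attains the maximum at $\bet(s)$. So $h$ is convex and $h(\bet(s))-h(\bet)\le\bv(s)^\top(\bet(s)-\bet)$. Each entry of $d(\bmu,\blam(s))$ lies in $[0,\fA r]$, so $\|\bv(s)\|_2\le\|\bDel\|_2+K\gamma\sqrt K\fA r=\fE$. Since $\Pi$ does not increase the distance to $\bet\ge0$,
\[
\|\bet(s+1)-\bet\|_2^2\le\|\bet(s)-\bet\|_2^2-2\delta\big(h(\bet(s))-h(\bet)\big)+\delta^2\fE^2 .
\]
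Summing over $s\in[t]$ and using convexity gives
\[
h(\bar\bet)-h(\bet)\le\frac{\|\bet\|_2^2}{2\delta t}+\frac{\delta\fE^2}{2}\le\frac{K\fB^2}{2\delta t}+\frac{\delta\fE^2}{2}=\frac{\fF}{\sqrt t},
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

The time and space bounds follow from Proposition~\ref{prop:grid}, since we store only the current iterate and a running sum.

\paragraph{Value.} Let $L=\Delta_{\min}\fB$. The definitions give $\gamma/2\le L\le K\gamma/2$. The vector with $\eta_{k^\star}=0$ and $\eta_k=1/d_k(\mu_k,\mu^\star)$ for $k\ne k^\star$ is feasible by \eqref{eq:formula} and has value $L$, so $C\le L$.

The entry $\eta_{k^\star}$ plays no role in \eqref{eq:PGL}. Hence $C$ is the infimum of $\bet^\top\bDel$ over feasible $\bet$ with $\eta_{k^\star}=0$ and $\bet^\top\bDel\le L$. Any such $\bet$ has $\|\bet\|_2\le\|\bet\|_1\le\fB$. It also has $h(\bet)=\bet^\top\bDel$, because $g_\Lambda(\bet)\ge g(\bet)\ge1$. Proposition~\ref{prop:descent} now gives
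\begin{equation}\label{eq:value}
\bar\bet^\top\bDel\le h(\bar\bet)\le C+\fF/\sqrt t .
\end{equation}
Dividing by $\alpha$ proves the error bound.

\paragraph{Feasibility.} Since $\alpha>0$, we have $\fF/\sqrt t<\gamma/2\le L$, so \eqref{eq:value} gives $\bar\bet^\top\bDel\le2L$. By Proposition~\ref{prop:grid} and $K\diam(G)\ge2$,
\begin{equation}\label{eq:err}
g_\Lambda(\bar\bet)-g(\bar\bet)\le\frac{\fA r\fB}{n}\le\frac{\fC}{2n}.
\end{equation}
Next, $\bar\bet^\top\bDel\ge Cg(\bar\bet)$. This is clear if $g(\bar\bet)=0$, and otherwise it holds because $\bar\bet/g(\bar\bet)$ is feasible. Put $u=1-g(\bar\bet)$. With \eqref{eq:value} and \eqref{eq:err}, we obtain
\[
C(1-u)+K\gamma\Big(u-\frac{\fC}{2n}\Big)\le h(\bar\bet)\le C+\frac{\fF}{\sqrt t},
\qquad\text{so}\qquad
(K\gamma-C)\,u\le K\gamma\,\frac{\fC}{2n}+\frac{\fF}{\sqrt t}.
\]
As $K\gamma-C\ge K\gamma/2$, it follows that
\[
u\le\frac{\fC}{n}+\frac{2\fF}{K\gamma\sqrt t}\le1-\alpha .
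\]
Thus $g(\tilde\bet)=g(\bar\bet)/\alpha\ge1$. \qed

\section{Proofs of Section~\ref{sec:original}}\label{app:original}

\subsection{Proof of Proposition~\ref{prop:counter}}

Proposition~\ref{prop:descent} with $\Gamma=\gamma$ and $\bet=0$ gives $\bar\bet^\top\bDel\le h(\bar\bet)\le\gamma+\fF/\sqrt t$. As $n,t\to\infty$ we have $\alpha\to1$. So $\bar\bet/\alpha$ eventually has value less than $C$, and cannot be feasible.

In the example, $\cM=\{1\}$ and $\cS=\{2,3,4\}$, and each $k\in\cS$ has $\Delta_k=1$ and $d_k(\mu_k,\mu^\star)=1/2$. By \eqref{eq:formula}, $g(\bet)=\frac12\min(\eta_2,\eta_3,\eta_4)$. Hence $C=6$, whereas $\gamma=4$. \qed

\subsection{Proof of Proposition~\ref{prop:oldgrid}}

We have $g\le g_\Lambda$ by continuity. Let $\pi$ round each point of $[\mu_\star,\mu^\star]$ up to $D$ and fix the points above $\mu^\star$. Since $\pi$ is nondecreasing, applying it to all entries of a vector creates no mode. For $\blam\in\cE$ and $\blam^\varepsilon$ as in Appendix~\ref{app:three}, we thus have $\pi(\blam^\varepsilon)\in\cB$, and so $\pi(\blam)\in\Lambda$. The rounding fixes the entry $k^\star$ and moves the others by at most $r/n$. By Proposition~\ref{prop:three},
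\[
g_\Lambda(\bet)\le g(\bet)+\frac{\fA r}{n\Delta_{\min}}\,\bet^\top\bDel .
\]
This doubles the middle term of \eqref{eq:err}. If $K\ge3$, then $K\diam(G)\ge4$ and the bound $\fC/(2n)$ still holds. If $K=2$, then $\cE=\{(\mu^\star,\mu^\star)\}\subset\Lambda$ and $g_\Lambda=g$. The rest of Appendix~\ref{app:thm} is unchanged. \qed

\end{document}
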